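# Fair decisions with Wasserstein barycenters when individuals interact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under demographic parity, an optimal classifier is obtained by substituting the fair regression function, a transport to a Wasserstein barycenter, for the Bayes score. We determine what this substitution is worth when the decisions on several individuals are coupled by an arbitrary constraint or cost. It retains a fraction $\max\{1/\ell,\,p\}$ of the gain that any fair rule achieves over the corresponding lottery. Here $p$ is the share of the smallest group, and $\ell$ is the largest number of decisions that change along an edge of the decision polyhedron. The constant is best possible for every decision problem and all group shares. In particular, the substitution is always optimal exactly when the problem decomposes over individuals, and it loses at most a factor of two in selection and ranking. The guarantee can be met for each individual separately, which extends it to measures such as the F-score. The fraction $1/\ell$ is also attainable without the sensitive attribute, and with irrevocable decisions in random order.

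## 1 Introduction

A score is seldom used to decide on one person in isolation. An employer has $k$ positions, a lender has a budget, and a search engine has one first place to give. A common approach to fairness in such settings is to repair each score once and then run the usual optimization on the repaired scores (Feldman et al., 2015; Zehlike et al., 2020). This paper computes the price of that approach.

For a single individual there is no price. The best regression function under demographic parity transports the group-wise laws of the Bayes score to their Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Gaucher, Schreuder and Chzhen (2023) proved that thresholding it gives an optimal fair classifier, both for accuracy and for linear-fractional measures. Strack and Yang (2024) showed that the within-group quantile is the most informative signal about a conditional mean among those independent of the attribute. Other works treat several classes (Xian et al., 2023), unawareness (Divol and Gaucher, 2024) and relaxed parity (Generali Lince et al., 2026).

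These results do not address decisions that constrain one another. Selection by within-group rank has been studied as a fairness requirement (Kearns et al., 2017), and so has the preservation of fairness under composition (Dwork and Ilvento, 2019). To our knowledge, the loss in utility relative to the best fair rule, which may look at the whole batch, has not been determined.

**Contributions.** We attach to each decision problem an integer $\ell$, its *interaction order*. Ordinary classification is the case $\ell=1$.

1. We prove that optimizing with barycenter scores loses exactly the factor $\min\{\ell,1/p\}$ in the worst case, for every decision problem (Theorem 1). No other way of repairing individuals separately does better.
2. Against rules that are independent of the whole vector of attributes, we obtain the exact factor $(1-(1-p)^\ell)/p$ for location-scale scores and for matroids (Theorem 2).
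3. We show that the guarantee can hold for all individuals at once, without changing anyone's probability of selection (Theorem 3). This covers non-decomposable measures and gives an optimal rounding theorem for every 0/1 polytope.
4. We obtain the factor $\ell$ under unawareness (Proposition 1) and for sequential decisions (Theorem 4).

Several tools come from mechanism design and combinatorial optimization. We use the ex-ante relaxation (Yan, 2011), the comparison of critical prices through exchanges (Hartline and Roughgarden, 2009), and the duality behind contention resolution (Chekuri et al., 2014). Those works bound a nonnegative value under packing constraints. Here the constraint is arbitrary, values may have either sign, and we bound the gain over a lottery.

## 2 Problem setup

A batch consists of independent triplets $(X_i,S_i,Y_i)$, $i\in[n]$. The sensitive attribute $S_i\in[K]$, $K\ge2$, satisfies $\mathbb P(S_i=s)=p_s>0$, and we set $p=\min_sp_s$. The label $Y_i$ is real and integrable, for instance binary. The law of $(X_i,Y_i)$ given $S_i$ may depend on $i$. We write $\eta_i=\mathbb E[Y_i\mid X_i,S_i]$ and $m_i=\mathbb EY_i$.

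A *decision problem* is a cost $c:\{0,1\}^n\to\mathbb R\cup\{+\infty\}$. Decisions of finite cost are *feasible*, and we assume that there are at least two. For $w\in\mathbb R^n$, put
$$u_w(a)=\langle a,w\rangle-c(a),\qquad h(w)=\max_a u_w(a).$$

A *rule* $A$ is a feasible decision computed from $(X_i,S_i)_{i\le n}$ and independent randomness. It is *fair* if $A_i$ is independent of $S_i$ for each $i$. It is *jointly fair* if $A$ is independent of $S=(S_1,\dots,S_n)$. We define
$$V(A)=\mathbb E\,u_Y(A),\qquad V_0(A)=\mathbb E\,u_m(A),\qquad G(A)=V(A)-V_0(A)=\sum_i\operatorname{Cov}(A_i,Y_i).$$
Thus $V_0(A)$ is the value of the *lottery* that draws a decision from the law of $A$ without looking at the data, and $G(A)$ is the gain from looking. When exactly $k$ of $n$ identically distributed individuals are selected, $V_0(A)$ is the value of a uniformly random selection.

Let $Q_{i,s}$ be the quantile function of $\eta_i$ given $S_i=s$. After breaking ties at random, we can write $\eta_i=Q_{i,S_i}(U_i)$, with $U_i$ uniform on $(0,1)$ and independent of $S_i$. The *barycenter score* and the *barycenter rule* are
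$$W_i=\sum_{s}p_sQ_{i,s}(U_i),\qquad B\in\operatorname*{argmax}_a u_W(a),\tag{1}$$
where ties between decisions are resolved in a fixed order. The score $W_i$ is the fair regression function $f^*(X_i,S_i)$ of the works cited above. The vector $W$ is independent of $S$, and $\mathbb E[Y_i\mid U]=W_i$. Hence $B$ is jointly fair and $V(B)=\mathbb Eh(W)$.

**Notation.** We identify decisions with subsets of $[n]$ and write $a\triangle b$ for the symmetric difference. For an integrable $Z$ with quantile function $Q_Z$, let
$$L_Z(x)=\int_{1-x}^1\big(Q_Z(u)-\mathbb EZ\big)\,du .$$
This function is continuous, concave and nonnegative on $[0,1]$, and it vanishes at both ends. It is the largest covariance between $Z$ and a Bernoulli$(x)$ variable. Consequently,
$$\mathbb E(Z-\theta)_+=\max_{x\in[0,1]}\{L_Z(x)+x(\mathbb EZ-\theta)\}.\tag{2}$$
We write $L_i=L_{W_i}$, and $L_{i,s}$ for the function associated with $Q_{i,s}$. By (1), $L_i=\sum_sp_sL_{i,s}$.

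## 3 One individual, then two: a warm-up

In each coordinate, $h$ is either affine or of the form $\text{const}+(w_i-\theta)_+$. Replacing one coordinate at a time and using (2), we obtain, for independent $Z_1,\dots,Z_n$,
$$\mathbb EZ_i=m_i\ \text{ and }\ L_{Z_i}\le L_i\ \text{ for all } i\quad\Longrightarrow\quad\mathbb Eh(Z)\le\mathbb Eh(W).\tag{3}$$

The first lemma restates the single-individual theory of Gaucher et al. (2023) and Strack and Yang (2024) in the form that we need.

**Lemma 1.** *(i) Every fair rule satisfies $\operatorname{Cov}(A_i,Y_i)\le L_i(\mathbb EA_i)$.*

*(ii) Suppose that each $Z_i$ is computed from $(X_i,S_i)$ and its own independent randomness, and is independent of $S_i$. Then every rule based on $Z_1,\dots,Z_n$ has value at most $V(B)$.*

*Proof.* Let $T\in\{0,1\}$ be computed from the data and be independent of $S_i$, with mean $x$. Then
$$\operatorname{Cov}(T,Y_i)=\sum_sp_s\operatorname{Cov}(T,\eta_i\mid S_i=s)\le\sum_sp_sL_{i,s}(x)=L_i(x),$$
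which gives (i). Taking for $T$ a randomized function of $Z_i$ shows that $\widetilde W_i=\mathbb E[Y_i\mid Z_i]$ satisfies $L_{\widetilde W_i}\le L_i$. A rule based on $Z$ has value at most $\mathbb Eh(\widetilde W)$, so (3) gives (ii). ∎

The barycenter is therefore the best separate repair for every decision problem. Nevertheless, it can be suboptimal as soon as two people compete.

**Example 1.** One of two candidates is hired. Labels are fair coins, independent of the groups. The features reveal the label in a group of share $p$ and are uninformative elsewhere.

Let $A$ hire the candidate with the larger $\eta_i$, breaking ties by a coin. Given any $S$, each candidate is hired with probability $1/2$. So this unconstrained Bayes rule is already jointly fair, and $V(A)=\frac12+\frac{p(2-p)}4$. The barycenter scores equal $\frac12\pm\frac p2$, so $V(B)=\frac12+\frac p4$. The repair divides the gain by $2-p$.

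## 4 Interacting decisions

**Definition 1.** Two distinct decisions are *adjacent* if, for some $w$, they are exactly the maximizers of $u_w$. The *interaction order* $\ell$ is the largest value of $|a\triangle b|$ over adjacent pairs.

When $c$ is a hard constraint, that is, takes values in $\{0,+\infty\}$, the adjacent pairs are the edges of the convex hull of the feasible set. In general, their differences form what Baldwin and Klemperer (2019) call a demand type. Adding individual prices to $c$ does not change $\ell$.

| Decision problem | $\ell$ |
|---|---|
| No constraint, additive costs | $1$ |
| Exactly $k$, at most $k$, or a convex cost of the head count | $\le2$ |
| A basis of a matroid | $\le2$ |
| Disjoint households accepted as a whole, the largest of size $r$ | $r$ |
| One budget, with individual costs in $\{1,\dots,r\}$ | $\le2r$ |

*Table 1: Some interaction orders, verified in Appendix B. None depends on $n$.*

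**Theorem 1 (Exact price of the barycenter rule).** *Let $\kappa=\min\{\ell,1/p\}$. Every fair rule $A$ satisfies*
$$V(B)-V_0(A)\ \ge\ \frac1\kappa\,\big(V(A)-V_0(A)\big).\tag{4}$$
*For every cost $c$ and all shares $(p_s)$, no smaller value of $\kappa$ is valid for all distributions.*

**Discussion.** The competitor $A$ may read every attribute in the batch, may be tailored to $c$, and need only be fair. The scores $W_i$ do not depend on $c$, and $B$ is jointly fair.

Since $p\le1/2$, the barycenter rule is optimal for all distributions if and only if $\ell=1$. This means that the feasible set is a subcube and $c$ is affine on it (Appendix B). Beyond this case the loss is often small. It is at most a factor of two for matroid constraints, whatever the number of groups. It is also at most a factor of two for two equal groups, whatever the decision problem. By Lemma 1(ii), the sharpness statement applies to every method that repairs individuals separately.

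Requiring the competitor to be jointly fair changes the picture only slightly.

**Theorem 2 (Jointly fair competitors).** *Let $\kappa'=(1-(1-p)^\ell)/p$. Suppose that one of the following holds:*

*(a) for each $i$, the laws of $\eta_i$ given $S_i=s$ belong to one location-scale family;*

*(b) $c$ is the hard constraint of selecting a basis of a matroid.*

*Then (4) holds with $\kappa'$ in place of $\kappa$ for every jointly fair $A$. For every $c$ and all shares, no smaller constant is valid, even under (a).*

In particular, Example 1 is a worst case for jointly fair selection. Since $(1-1/e)\kappa\le\kappa'\le\kappa$, the two theorems also determine the constant for jointly fair competitors without (a) or (b), up to a factor $e/(e-1)$.

The sharpness statements are proved in Appendix A. The inequalities rest on three lemmas. The first is a fractional version of matroid exchange that holds for any cost.

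**Lemma 2 (Exchange).** *For feasible $a,b$, there are finitely many feasible $b^k$ and numbers $\alpha_k>0$ such that the sets $D_k=b^k\triangle b$ satisfy $D_k\subseteq a\triangle b$ and $|D_k|\le\ell$, and*
$$\sum_{k:\,i\in D_k}\alpha_k=1\quad(i\in a\triangle b),\qquad \sum_k\alpha_k\big(u_w(b)-u_w(b^k)\big)\le u_w(b)-u_w(a)\quad(w\in\mathbb R^n).$$

*Proof.* Consider the polyhedron $P=\operatorname{conv}\{(y,t):y\text{ feasible},\ t\ge c(y)\}$. Each $y$ is a vertex of the cube, so the vertices of $P$ are all the points $(y,c(y))$. Its unbounded edges are vertical. Its bounded edges are exposed by functionals $(w,-1)$, so they join adjacent decisions.

A polyhedron lies in the cone generated by its edges at any vertex. Hence there are $b^k$ adjacent to $b$ and $\alpha_k>0$ with
$$a-b=\sum_k\alpha_k(b^k-b),\qquad c(a)-c(b)\ge\sum_k\alpha_k\big(c(b^k)-c(b)\big).$$
This gives the inequality. For each $i$, all nonzero differences $b^k_i-b_i$ equal $1-2b_i$. There is therefore no cancellation in the first identity, which gives the other claims. ∎

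For $J\subseteq[n]$, define the improvement on $a$ that remains possible when the decisions in $J$ are pinned:
$$R_J(w,a)=\max\{u_w(b):b_J=a_J\}-u_w(a).$$
It does not depend on $w_J$.

**Lemma 3 (Pinning).** *For every $w$, every feasible $a$ and every $J$,*
$$\sum_{i\notin J}\big(R_J-R_{J\cup\{i\}}\big)\le\ell R_J.\tag{5}$$
*If $J$ contains each index independently with probability $t$, then $\mathbb ER_J\ge(1-t)^\ell R_\varnothing$.*

*Proof.* Let $b$ attain the maximum in $R_J$, and apply Lemma 2. Each $b^k$ agrees with $a$ on $J\cup D_k$. Hence $\delta_k=u_w(b)-u_w(b^k)$ is nonnegative, and $R_J-R_{J\cup\{i\}}\le\delta_k$ for $i\in D_k$. The difference vanishes for $i\notin a\triangle b$. The left side of (5) is thus at most
$$\sum_i\sum_{k:\,i\in D_k}\alpha_k\delta_k\le\ell\sum_k\alpha_k\delta_k\le\ell R_J.$$

Next, the polynomial $r(t)=\mathbb ER_J$ satisfies
$$(1-t)r'(t)=-\mathbb E\sum_{i\notin J}(R_J-R_{J\cup\{i\}})\ge-\ell r(t).$$
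So $r(t)/(1-t)^\ell$ is nondecreasing on $[0,1)$. ∎

**Lemma 4 (Independent scores).** *Let $Z_1,\dots,Z_n$ be independent and integrable. Let $a$ be a random feasible decision with mean $x$, independent of $Z$. Then*
$$\mathbb Eh(Z)-\mathbb Eu_Z(a)\ge\frac1\ell\sum_iL_{Z_i}(x_i).$$

*Proof.* The left side equals $\mathbb ER_\varnothing(Z,a)$. By (5), it suffices to prove that $\mathbb E[R_\varnothing-R_{\{i\}}]\ge L_{Z_i}(x_i)$. If all feasible decisions agree at $i$, both sides vanish. Otherwise, let
$$z_t=\max_{b:\,b_i=t}\Big\{\sum_{j\ne i}b_jZ_j-c(b)\Big\},\qquad\theta=z_0-z_1 .$$
Then $R_\varnothing-R_{\{i\}}=(Z_i-\theta)_+-a_i(Z_i-\theta)$. The variables $\theta$, $Z_i$ and $a_i$ are independent. Conditioning on $\theta$ and applying (2) gives the claim. ∎

*Proof of (4).* Apply Lemma 4 to $Z=W$ and an independent copy of $A$. Together with Lemma 1(i), it gives $V(B)-V_0(A)\ge G(A)/\ell$.

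For the other bound, set $Z_i=m_i+p(\eta_i-\mathbb E[\eta_i\mid S_i])$. Given $S$, these variables are independent with means $m_i$. Their functions $L$ are $pL_{i,S_i}\le L_i$. So (3), applied conditionally on $S$, gives $\mathbb Eh(Z)\le V(B)$. Fairness gives $\mathbb E[A_iZ_i]=m_i\mathbb EA_i+p\operatorname{Cov}(A_i,Y_i)$. Therefore
$$V(B)\ge\mathbb Eu_Z(A)=V_0(A)+pG(A).\qquad∎$$

*Proof of the inequality in Theorem 2.* Let $A$ be jointly fair, with mean $x$. Let $Z$ have independent integrable coordinates and be independent of $S$. It may depend on $A$. Let $\rho_{i,s}\ge0$ satisfy $\sum_sp_s\rho_{i,s}=1$. We first show that
$$\Gamma:=\sum_i\mathbb E[(A_i-x_i)\rho_{i,S_i}Z_i]\le\kappa'\Delta,\qquad\text{where }\Delta:=\mathbb Eh(Z)-\langle x,\mathbb EZ\rangle+\mathbb Ec(A).\tag{6}$$

Using fresh coins, put each $i$ in $J$ with probability $p\rho_{i,S_i}\le1$. Unconditionally, $J$ contains each index independently with probability $p$. It is independent of $Z$, and it is also independent of $A$.

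Let $Z'$ be a copy of $Z$ that is independent of everything else. Let $\widehat Z$ equal $Z$ on $J$ and $Z'$ off $J$. Then $\widehat Z$ has the law of $Z$, and $\mathbb E\langle A,\widehat Z\rangle=\langle x,\mathbb EZ\rangle+p\Gamma$. Since $J$, $Z'$ and $A$ are mutually independent, Lemma 3 gives
$$\Delta-p\Gamma=\mathbb ER_\varnothing(\widehat Z,A)\ge\mathbb ER_J(\widehat Z,A)=\mathbb ER_J(Z',A)\ge(1-p)^\ell\Delta .$$
This proves (6).

**Case (a).** We can write $\eta_i=\mu_{i,S_i}+\rho_{i,S_i}W_i$, with $\rho$ as above. For $Z=W$ we get $\Gamma=G(A)$ and $\Delta=V(B)-V_0(A)$.

**Case (b).** Let $\bar Q_i=\sum_sp_sQ_{i,s}$. Each increment of $Q_{i,s}$ is at most $1/p_s$ times that of $\bar Q_i$. So $Q_{i,s}=g_{i,s}\circ\bar Q_i$, where the $g_{i,s}$ are nondecreasing and Lipschitz on the closure of the range of $\bar Q_i$. Extend them affinely across the gaps and with slope one beyond the ends. Then $\sum_sp_sg_{i,s}$ is the identity on $\mathbb R$, and
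$$\eta_i=g_{i,S_i}(0)+\int g'_{i,S_i}(t)\big(\mathbf 1\{W_i>t\}-\mathbf 1\{t<0\}\big)dt .$$

Multiply by $A_i-x_i$ and take expectations. The terms that depend only on $S_i$ vanish. For almost every $t$, apply (6) with $Z^t_i=\mathbf 1\{W_i>t\}$ and $\rho_{i,s}=g'_{i,s}(t)$. A basis of maximum weight for $W$ has maximum weight for every $Z^t$. Hence
$$G(A)\le\kappa'\int\mathbb E\langle B-x,Z^t\rangle\,dt=\kappa'\,\mathbb E\langle B-x,W\rangle=\kappa'\big(V(B)-V_0(A)\big),$$
where the first equality uses $\sum_i(B_i-x_i)=0$. ∎

**Remark 1 (Total value).** Under (b) with nonnegative labels, known results also bound the uncentered ratio. By Lemma 1(i), $V(A)\le\sum_ix_iw_i$, where $w_i=\mathbb E[W_i\mid U_i>1-x_i]$. The maximum $w$-weight of an independent subset of $\{i:U_i>1-x_i\}$ has expectation at least $(1-1/e)\sum_ix_iw_i$ (Calinescu et al., 2007). Hence $V(B)\ge(1-1/e)V(A)$. For the selection of $k$ individuals, the factor improves to $1-k^ke^{-k}/k!$ (Yan, 2011).

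## 5 Non-decomposable performance measures

Theorem 1 compares totals. To treat ratios such as the F-score, we strengthen it to a statement about each individual. A *score rule* is a rule computed from $W$ and independent randomness. Every score rule is jointly fair.

**Theorem 3 (Individual guarantee).** *For every fair rule $A$, there is a score rule $A'$ with $\mathbb Ec(A')\le\mathbb Ec(A)$ such that, for all $i$,*
$$\mathbb EA'_i=\mathbb EA_i,\qquad\operatorname{Cov}(A'_i,Y_i)\ge\frac1\kappa\operatorname{Cov}(A_i,Y_i).$$

*Proof.* Put $x=\mathbb EA$ and $\gamma_i=\operatorname{Cov}(A_i,Y_i)$. As $A'$ ranges over score rules, the vectors
$$\big(\mathbb EA',\ (\operatorname{Cov}(A_i',W_i))_i,\ \mathbb Ec(A')\big)$$
form a convex compact set, by weak-$*$ compactness of the kernels from $W$ to a finite set. Moreover, $\operatorname{Cov}(A'_i,W_i)=\operatorname{Cov}(A'_i,Y_i)$.

Suppose that the claim fails. Strict separation gives $\lambda\in\mathbb R^n$, $\mu\in\mathbb R_+^n$ and $t\ge0$ such that
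$$\sup_{A'}\mathbb E\Big[\sum_iA_i'\big(\lambda_i+\mu_i(W_i-m_i)\big)-t\,c(A')\Big]<\langle\lambda,x\rangle-t\,\mathbb Ec(A)+\frac{\langle\mu,\gamma\rangle}\kappa .$$
By continuity we may take $t>0$, and by scaling $t=1$. The labels $\lambda_i+\mu_i(Y_i-m_i)$ have barycenter scores $\lambda_i+\mu_i(W_i-m_i)$. For these labels the display reads $V(B)<V_0(A)+G(A)/\kappa$, which contradicts Theorem 1. ∎

Now let the labels be binary and let $c$ be a hard constraint. As in Gaucher et al. (2023), we evaluate a rule through its expected confusion matrix. Once $\mathbb E|A|$ is fixed, accuracy, precision, recall, the AM measure and all ${\rm F}_\beta$-scores are increasing affine functions of $\mathbb E\langle A,Y\rangle$. So the single rule $A'$ retains a fraction $1/\kappa$ of the gain of $A$ over its lottery for all these measures at once.

**Example 2 (F-score under constraints).** Let $M=\sum_im_i>0$ and $\beta>0$, and put
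$${\rm F}_\beta(A)=\frac{(1+\beta^2)\,\mathbb E\langle A,Y\rangle}{\beta^2M+\mathbb E|A|}.$$
By monotonicity and continuity, there is a unique $\theta^*\ge0$ with
$$\mathbb Eh(W-\theta^*\mathbf 1)=\beta^2M\theta^* .\tag{7}$$
Let $B^*$ maximize $\langle a,W-\theta^*\mathbf 1\rangle$ over feasible $a$. By (7), every score rule has ${\rm F}_\beta\le(1+\beta^2)\theta^*$, with equality for $B^*$. Hence, for every fair $A$ with lottery $A^\circ$,
$${\rm F}_\beta(B^*)-{\rm F}_\beta(A^\circ)\ge\frac1\kappa\big({\rm F}_\beta(A)-{\rm F}_\beta(A^\circ)\big).$$
Without constraints $\kappa=1$, and we recover the optimal classifier and the fixed-point equation of Gaucher et al. (2023).

**Example 3 (Ranking).** Call a ranking $\sigma$ fair if the position of each individual is independent of that individual's attribute. Its top-$k$ sets are then fair rules. Sorting by $W$ solves (1) for all $k$ simultaneously.

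Any measure $\sum_jv_jY_{\sigma(j)}$ with $v_1\ge\dots\ge v_n\ge0$, such as discounted cumulative gain, is a nonnegative combination of top-$k$ sums. Sorting by $W$ therefore retains half of the gain of every fair ranking, for all such measures. Against jointly fair rankings it retains a fraction $1/(2-p)$.

The same argument gives a result that does not involve fairness.

**Corollary 1 (Rounding).** *Let $\mathcal F\subseteq\{0,1\}^n$, and let $\ell\ge1$ be the largest Hamming length of an edge of $\operatorname{conv}\mathcal F$. Let $x\in\operatorname{conv}\mathcal F$, and let $Z_i$ be independent Bernoulli$(x_i)$ variables. Then $Z$ can be coupled with a random $a\in\mathcal F$ so that*
$$\mathbb Ea=x,\qquad\operatorname{Cov}(a_i,Z_i)\ge x_i(1-x_i)/\ell\quad\text{for all } i.$$
*For every $\mathcal F$, the factor $1/\ell$ is the largest that is valid for all $x$.*

*Proof.* Repeat the separation argument with Lemma 4 in place of Theorem 1, using $L_{Z_i}(x_i)=x_i(1-x_i)$.

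For sharpness, take $x=(1-q)b+qb'$ on an edge of length $\ell$. This forces $a\in\{b,b'\}$. With $N=|Z\triangle b|$, the covariances sum to at most $\mathbb E[N\mathbf 1\{a=b'\}]\le q+\mathbb E(N-1)_+=q+O(q^2)$. The variances sum to $\ell q(1-q)$. Let $q\to0$. ∎

## 6 The unawareness case

Without the sensitive attribute, one fair score need not serve all thresholds, even for $n=1$ (Divol and Gaucher, 2024). For a given decision problem, however, treating individuals separately still costs at most the factor $\ell$. This holds for any number of groups, and also under equalized odds.

**Proposition 1.** *For every rule $A$, there are bits $Z_i$, each computed from individual $i$ and its own randomness, and a rule $A'$ based on $Z_1,\dots,Z_n$, such that $V(A')\ge V_0(A)+G(A)/\ell$. Moreover:*

1. *If $A$ does not use $S$, neither does $A'$.*
2. *If $A$ is fair, then $Z$ is independent of $S$, so $A'$ is jointly fair.*
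3. *If each $A_i$ is independent of $S_i$ given $Y_i$, the same holds for $Z_i$ and $A'_i$.*

*Proof.* To compute $Z_i$, run $A$ on individual $i$ together with fresh independent copies of the others, and record the decision on $i$. The triplets $(Z_i,S_i,Y_i)$ are independent, and each has the law of $(A_i,S_i,Y_i)$. Properties 1–3 follow for any rule based on $Z$.

Put $\widetilde W_i=\mathbb E[Y_i\mid Z_i]$, and let $A'$ maximize $u_{\widetilde W}$. We have
$$L_{\widetilde W_i}(\mathbb EA_i)\ge\operatorname{Cov}(Z_i,\widetilde W_i)=\operatorname{Cov}(A_i,Y_i),$$
so Lemma 4 gives the bound. ∎

## 7 Fair decisions: from a batch to a sequence

Suppose now that the individuals arrive in a uniformly random order, independent of the data. Each must be accepted or rejected on arrival, and the final decision must be feasible.

**Theorem 4 (Sequential decisions).** *There is a jointly fair sequential rule $B^{\rm seq}$ such that, for every fair rule $A$ that sees the whole batch,*
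$$V(B^{\rm seq})\ge V_0(A)+G(A)/\ell .$$
*It accepts $i$ when $W_i$ exceeds a threshold determined by $i$ and the earlier decisions. For every $c$ and all shares, no sequential rule guarantees a larger fraction of the gain.*

Thus, when $p\le1/\ell$, deciding sequentially adds nothing to the worst-case loss. The proof follows the residual-value approach used for matroids by Adamczyk et al. (2016) and Lee and Singla (2018), with Lemma 2 and a different potential.

*Proof.* A state consists of the set $J$ of past arrivals and their decisions $z\in\{0,1\}^J$. Put $v_J(a)=\sum_{j\notin J}a_jm_j-c(a)$ and
$$\Phi(J,z)=\max_\pi\Big\{\mathbb E_\pi v_J(a)+\frac1\ell\sum_{j\notin J}L_j(\mathbb E_\pi a_j)\Big\}.$$
The maximum is over laws of feasible decisions with $a_J=z$, and it is $-\infty$ if there are none. When $i$ arrives, the rule chooses $t\in\{0,1\}$ to maximize $tW_i+\Phi(J\cup\{i\},(z,t))$. This is a threshold rule, and it preserves feasibility.

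We claim that, whenever $\Phi(J,z)$ is finite,
$$\sum_{i\notin J}\Big(\mathbb E\max_t\big\{tW_i+\Phi(J\cup\{i\},(z,t))\big\}-\Phi(J,z)\Big)\ge0.\tag{8}$$
The next arrival is uniform outside $J$, so (8) makes $\sum_{j\in J}z_jW_j+\Phi(J,z)$ a submartingale. Its final value is $u_W(B^{\rm seq})$. Its initial value is at least $V_0(A)+G(A)/\ell$, by Lemma 1(i). It remains to prove (8).

**Step 1: the cost of changing a coordinate.** Let $\pi$ attain $\Phi(J,z)$, and let $x$ be its mean. For $b$ in the support of $\pi$ and $j\notin J$, put
$$\chi_j(b)=\frac{L_j(x_j)}{\pi\{y:y_j=b_j\}}.$$
The function $L_j$ lies above the two chords joining $(x_j,L_j(x_j))$ to $(0,0)$ and $(1,0)$. So, for any random decision $\tilde b$ coupled with $b\sim\pi$,
$$L_j(\mathbb E\tilde b_j)\ge L_j(x_j)-\mathbb E\big[\chi_j(b)\mathbf 1\{\tilde b_j\ne b_j\}\big].\tag{9}$$
If $a$ and $b$ are independent with law $\pi$, a direct computation gives
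$$\mathbb E\big[\chi_j(b)\mathbf 1\{a_j\ne b_j\}\big]=L_j(x_j).\tag{10}$$

**Step 2: the total cost of exchanges.** Apply Lemma 2 to this random pair $(a,b)$. The sets $D_k$ avoid $J$. Define
$$\delta_k=v_J(b)-v_J(b^k)+\frac1\ell\sum_{j\in D_k}\chi_j(b).$$
By (9), moving the atom of $\pi$ at $b$ to $b^k$ changes the objective by at least $-\pi(b)\delta_k$. Since $\pi$ is optimal, $\delta_k\ge0$. Lemma 2 and (10) now give
$$\mathbb E\sum_k|D_k|\alpha_k\delta_k\le\ell\,\mathbb E\sum_k\alpha_k\delta_k\le\ell\,\mathbb E[v_J(b)-v_J(a)]+\sum_{j\notin J}L_j(x_j)=\sum_{j\notin J}L_j(x_j).\tag{11}$$

**Step 3: deciding on $i$.** Fix $i\notin J$ and a value $t$ with $\mathbb P(a_i=t)>0$, and condition on $a_i=t$. This leaves the law of $b$ unchanged. If $b_i=t$, set $\tilde b=b$. Otherwise, set $\tilde b=b^k$ with probability $\alpha_k$, among the indices $k$ with $i\in D_k$.

The law of $\tilde b$ is admissible in the new state. Applying (9) to the coordinates $j\ne i$ gives
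$$tm_i+\Phi(J\cup\{i\},(z,t))\ge\Phi(J,z)-\frac{L_i(x_i)}\ell-\mathbb E\Big[\sum_{k:\,i\in D_k}\alpha_k\Big(\delta_k-\frac{\chi_i(b)}\ell\Big)\ \Big|\ a_i=t\Big].$$

We bound the maximum in (8) from below by the choice $t=\mathbf 1\{U_i>1-x_i\}$. This variable has the law of $a_i$, and $\mathbb E[t(W_i-m_i)]=L_i(x_i)$. After averaging, the two terms divided by $\ell$ cancel by (10). The $i$-th summand in (8) is therefore at least
$$L_i(x_i)-\mathbb E\sum_{k:\,i\in D_k}\alpha_k\delta_k .$$
Summing over $i$ and using (11) proves (8). Sharpness is proved in Appendix A. ∎

## 8 Conclusion

Substituting the barycenter score for the Bayes score is always optimal exactly when the decision problem decomposes. In general its price is $\min\{\ell,1/p\}$, and no separate repair has a lower one. The guarantee extends to non-decomposable measures, and the factor $\ell$ persists under unawareness and under sequential arrivals.

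We assumed independent individuals with known laws, and utilities that are linear in the labels or are functions of the expected confusion matrix. The expectation of an F-score computed within a single batch is not covered. We also leave open whether Theorem 2 holds without conditions (a) and (b).

## A A unified construction for the sharpness statements

Fix adjacent decisions $a,b$ such that $D=a\triangle b$ has $\ell$ elements, and let $w$ be as in Definition 1. Put $\sigma_i=b_i-a_i$. Choose $\varepsilon\in(0,1/2)$ such that every other decision $y$ has $u_w(y)<u_w(a)-\varepsilon\ell$. Let the features $X_i$ be independent Bernoulli$(q)$ variables, independent of $S$. Write $N$ for a Binomial$(\ell,q)$ variable. We will let $q\to0$.

**Theorems 1 and 2.** Let $I_i$ indicate that $i$ belongs to a fixed group of share $p$, and set
$$Y_i=w_i+\varepsilon\sigma_i\,(I_iX_i-p/\ell).$$
Condition (a) holds, with scale zero outside that group. The score $W_i$ has the law of $w_i+\varepsilon p\sigma_i(X_i-1/\ell)$. Hence $B\in\{a,b\}$, and $u_W(b)-u_W(a)$ has the law of $\varepsilon p(N-1)$. For any rule $A\in\{a,b\}$ with $\mathbb P(A=b)=\xi$,
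$$V(B)-V_0(A)=\varepsilon p\big[\mathbb E(N-1)_++\xi(1-\ell q)\big]\le\varepsilon p\,(\xi+\ell^2q^2).\tag{12}$$

Let $\nu$ be a law on $\{0,1\}^D$ with Bernoulli$(p)$ marginals. Let $\varphi$ be its density with respect to the law of $I=(I_i)_{i\in D}$, and put $\xi=q/\max\varphi$. Define $A$ as follows.

- If $I=0$, choose $b$ with probability $\xi\varphi(0)$.
- If $I\ne0$, let $i$ be the first index in $D$ with $I_i=1$, and choose $b$ with probability $X_i\,\xi\varphi(I)/q$.
- Whenever $b$ is not chosen, choose $a$.

Then $\mathbb P(A=b\mid S)=\xi\varphi(I)$. The marginals of $\nu$ give $\mathbb E[\varphi(I)\mid S_i]=1$, so $A$ is fair. Its gain is
$$G(A)=\varepsilon\operatorname{Cov}\Big(\mathbf 1\{A=b\},\sum_{i\in D}I_iX_i\Big)\ge\varepsilon\xi\big[\nu(I\ne0)-\ell pq\big].$$
Comparing with (12) as $q\to0$, any valid constant in (4) is at least $\nu(I\ne0)/p$.

For the product law, $\varphi\equiv1$. Then $A$ is jointly fair, and the bound equals $\kappa'$. For Theorem 1, place $\ell$ consecutive arcs of length $p$ on a circle of length one. Let $\nu$ be the law of their indicators at a uniform point. Then $\nu(I\ne0)=\min\{\ell p,1\}$, and the bound equals $\kappa$.

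Binary labels suffice if individual prices may be added to $c$. Use Bernoulli labels with means $\frac12+Y_i-w_i$ and the cost $c(y)-\langle y,w-\frac12\mathbf 1\rangle$. For a hard constraint whose feasible sets all have the same size, no prices are needed. A common increasing affine map sends the $Y_i$ into $[0,1]$, where they serve as Bernoulli means.

**Theorem 4.** Set instead $Y_i=w_i+\varepsilon\sigma_i(X_i-q)$. All lotteries on $\{a,b\}$ now have the same value. The jointly fair rule that chooses $b$ when $X_i=1$ for some $i\in D$, and $a$ otherwise, has gain $\varepsilon\ell q(1-q)^\ell$.

Every other decision is pointwise worse than both $a$ and $b$. So a sequential rule does at least as well by outputting whichever of $a,b$ agrees with its first decision in $D$. That decision sees only one of the features $(X_i)_{i\in D}$. Its value therefore exceeds the lottery value by at most $\varepsilon q(1-q)$. The ratio of the two gains tends to $\ell$. ∎

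## B Auxiliary results

**Table 1.** Suppose that $D=a\triangle b$ splits into nonempty parts $D_1,D_2$ with
$$c(a\triangle D_1)+c(a\triangle D_2)\le c(a)+c(b).$$
The two new decisions sum to $a+b$ as vectors. They therefore maximize $u_w$ whenever $a$ and $b$ do, so $a$ and $b$ are not adjacent.

For additive costs or households, split off one individual or one household. Conversely, two decisions that differ in a single individual or household are adjacent. For matroid bases with $|D|>2$, split off a pair given by the symmetric exchange property. For a convex cost of $|a|$ with $|D|>2$, split off a pair consisting of one element of $a\setminus b$ and one of $b\setminus a$. If there is no such pair, split off a single element.

For a budget, give each element of $D$ its cost, with a plus sign in $b\setminus a$ and a minus sign in $a\setminus b$. We may assume that the total $\tau$ is nonnegative. Any proper nonempty subset with sum in $[0,\tau]$ gives a split. If $\tau\ge r$ and $|D|>1$, one positive element is such a subset.

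If $\tau<r$, list the elements one by one. Take a positive element when the running sum is at most zero, and otherwise take a negative one if any remains. All running sums then lie in $\{1-r,\dots,r\}$. If $|D|>2r$, two of the first $2r+1$ sums, counting the empty one, coincide. This gives a proper nonempty subset of sum zero.

**The case $\ell=1$.** By Lemma 2, changing one coordinate of a feasible $b$ towards a feasible $a$ preserves feasibility. So the feasible set is a subcube. Applying Lemma 2 with $w=0$ to both diagonals of a square in this subcube shows that the mixed second differences of $c$ vanish. Hence $c$ is affine on the subcube. The converse follows from the splitting argument above.

## References

Adamczyk, M., Sviridenko, M., and Ward, J. (2016). Submodular stochastic probing on matroids. *Mathematics of Operations Research*.

Baldwin, E. and Klemperer, P. (2019). Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*.

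Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.

Chekuri, C., Vondrák, J., and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*.

Chzhen, E., Denis, C., Hebiri, M., Oneto, L., and Pontil, M. (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.

Divol, V. and Gaucher, S. (2024). Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.

Dwork, C. and Ilvento, C. (2019). Fairness under composition. *ITCS*.

Feldman, M., Friedler, S., Moeller, J., Scheidegger, C., and Venkatasubramanian, S. (2015). Certifying and removing disparate impact. *KDD*.

Gaucher, S., Schreuder, N., and Chzhen, E. (2023). Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*. arXiv:2209.00427.

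Generali Lince, M., Divol, V., Flamary, R., Gaucher, S., and Loiseau, P. (2026). Geometry of relaxed fair regression: a unified framework for aware and unaware settings. arXiv:2605.28233.

Hartline, J. and Roughgarden, T. (2009). Simple versus optimal mechanisms. *EC*.

Kearns, M., Roth, A., and Wu, Z. S. (2017). Meritocratic fairness for cross-population selection. *ICML*.

Le Gouic, T., Loubes, J.-M., and Rigollet, P. (2020). Projection to fairness in statistical learning. arXiv:2005.11720.

Lee, E. and Singla, S. (2018). Optimal online contention resolution schemes via ex-ante prophet inequalities. *ESA*.

Strack, P. and Yang, K. H. (2024). Privacy-preserving signals. *Econometrica*.

Xian, R., Yin, L., and Zhao, H. (2023). Fair and optimal classification via post-processing. *ICML*.

Yan, Q. (2011). Mechanism design via correlation gap. *SODA*.

Zehlike, M., Hacker, P., and Wiedemann, E. (2020). Matching code and law: achieving algorithmic fairness with optimal transport. *Data Mining and Knowledge Discovery*.
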